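\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollar}[lem]{Corollary}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\Cox}{\hfill$\Box$\bigskip}
\numberwithin{equation}{section}

\begin{document}

\title{Particle deposition along a random walk:\\ a continuum of growth exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ballistic deposition in one dimension when the particles are dropped at the successive positions of a symmetric, lazy, irreducible random walk with bounded steps. We prove that on $\Z$ the height after $t$ droppings is $t^{\alpha+o(1)}$. On the cycle with $n$ vertices the speed of growth is $n^{2\alpha-2+o(1)}$, and the stationary height profile has mean width $n^{2\alpha+o(1)}$.

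The exponent $\alpha$ depends on the walk only through one explicit parameter, continuously and monotonically. It lies strictly between $1/2$ and $1$ unless the walk is nearest neighbor, and walks of range two already produce every value in this interval. The proof rests on a coalescence estimate for the fronts which bound the influence of a particle, and on their convergence to skew Brownian flows.
\end{abstract}

\noindent\textit{Key--Words:} Particle deposition, Driving Markov chain, Growth exponent, Roughness exponent, Skew Brownian motion, Coalescence, Renormalization.

\section{Introduction}

In ballistic deposition, particles fall on the vertices of a graph and stick one unit above the highest particle at the same or an adjacent vertex. Most rigorous work concerns independent droppings, see \cite{AAK,Braun,MRR} and, more recently, \cite{Mat,Sud}. For uniform droppings on the cycle with $n\geq5$ vertices, the height gained per particle lies between $3.21/n$ and $5.35/n$ \cite{AAK}, so the deposit has a density bounded away from zero.

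Fleurke, Formentin and K\"ulske \cite{FFK} let the dropping site follow an irreducible lazy Markov chain. On each fixed finite connected graph they obtained an invariant distribution for the height profile and a law of large numbers for the maximal height. We ask how the speed in this law, and the width of the invariant profile, depend on the size of the substrate when the driving chain is a local random walk.

If the walk makes only nearest neighbor steps, each particle lands above its predecessor and the speed is $1$. If it can jump over a site, one might expect the speed to remain of order $1$, to fall to the order $1/n$ of independent droppings, or to follow a third power law common to all such walks. We show that none of these happens. For symmetric walks with bounded steps the speed on the cycle is $n^{-\kappa+o(1)}$, and $\kappa$ takes {\em every} value in $(0,1)$ as one varies the probability of steps of length two. All these walks have the same Brownian scaling limit, up to a change of units. We also identify the single number $\beta$ through which the step law enters the exponent.

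The mechanism is the following. The sites influenced by a given particle form an interval, whose endpoints advance when the walk lands just outside them. Seen from an endpoint, the walk has a defect at the origin. The defect survives diffusive scaling and turns the limit into a skew Brownian motion with parameter $\pm\beta$. Thus the same microscopic number governs the spread of influence at every scale. The main step of the proof shows that a sequence of particles resting on each other can be rerouted, at a logarithmic cost, through entire blocks of time. This makes the expected height almost multiplicative across scales.

Deposition along random trajectories has been studied non-rigorously. Meakin and Jullien \cite{MJ} simulated droppings along L\'evy flights and observed exponents which vary with the tail of the flight. Roman, Zhu and Nemenman \cite{RZN} considered a related model driven by a nearest neighbor walk with resets, and found the roughness exponent $2$. This agrees with our endpoint $\beta=1$. We know of no earlier determination of the order of growth for bounded steps beyond the nearest neighbor case.

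The height on $\Z$ is the length of the longest subsequence of the walk whose increments are at most one in absolute value. The closest rigorous work is therefore that of Angel, Balka and Peres \cite{ABP} on {\em increasing} subsequences of random walks. There the exponent is $1/2$ for all centered walks of finite variance. We borrow from them a tail inequality and the idea of counting the time blocks met by a subsequence. A continuous family of exponents in $(1/2,1)$ is known for increasing subsequences of Brownian separable permutons \cite{BDG,ABBDS}, by arguments which rely on a signed tree structure that is absent here. Skew Brownian motion as the limit of a walk with a defect goes back to Harrison and Shepp \cite{HS}. Its flow, and the coalescence in that flow, were studied in \cite{BBKM,BC}. Our Lemma \ref{coal} is a quantitative discrete counterpart of that coalescence.

\section{The model and the main results}

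\subsection{Random walk particle droppings}

The substrate is $\Z$ or the cycle $\Z/n\Z$, $n\geq3$, with nearest neighbor edges. As in \cite{FFK}, a particle dropped at $x$ changes the height configuration $h$ at the site $x$ only, by
\begin{equation}
h_x\longmapsto 1+\max\{h_{x-1},h_x,h_{x+1}\}.
\end{equation}
Call a probability measure $\mu$ on $\Z$ {\em admissible} if it is symmetric, $\mu(0)>0$, and its support is finite and generates $\Z$. Let $(X_t)_{t\geq0}$ be the random walk with step law $\mu$ and $X_0=0$. Particle number $t\geq1$ is dropped at $X_t$, or at $X_t \bmod n$ on the cycle.

On $\Z$ we start from $h=0$ and write $m(t)=\max_x h_x(t)$. On the cycle the driving chain is irreducible and lazy. By \cite[Theorem 1 and Section 4]{FFK}, the pair formed by the profile seen from its maximum and the dropping site has a unique invariant distribution $\pi_n$, and the maximal height obeys a strong law of large numbers. We define the {\em speed} and the {\em mean width} by
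\begin{equation}
\gamma_n=\lim_{t\to\infty}\frac{\max_x h_x(t)}{t},\qquad
\omega_n=\E_{\pi_n}\bigl(\max_x h_x-\min_x h_x\bigr).
\end{equation}

\subsection{The skewness parameter}

Put $\sigma^2=\sum_x x^2\mu(x)$ and $\hat\mu(\theta)=\sum_x\mu(x)\cos x\theta$. Define the potential kernel $a$ and the {\em skewness} $\beta$ by
\begin{equation}\label{beta}
a(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos x\theta}{1-\hat\mu(\theta)}\,d\theta,
\qquad \beta(\mu)=\frac{1}{\sigma^2a(1)}.
\end{equation}
Since $1-\cos x\theta\leq x^2(1-\cos\theta)$, we have $0<\beta\leq1$. Equality $\beta=1$ holds exactly when $\mu$ is supported on $\{-1,0,1\}$.

Every $\beta\in(0,1]$ is attained by the law
\begin{equation}\label{family}
\mu_\beta(\pm1)=\frac{\beta^2}{4},\qquad \mu_\beta(\pm2)=\frac{1-\beta^2}{16},
\end{equation}
with the remaining mass at $0$. Indeed, here $\sigma^2=1/2$ and
\[
1-\hat\mu_\beta(\theta)=\tfrac14(1-\cos\theta)\bigl(1+\beta^2+(1-\beta^2)\cos\theta\bigr),
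\]
which gives $a(1)=2/\beta$.

\subsection{Main results}

\begin{theorem}\label{line}
There is a continuous nondecreasing function $\alpha:(0,1]\to(\frac12,1]$ with the following properties.
\begin{enumerate}
\item For every admissible $\mu$, almost surely
\begin{equation}
\lim_{t\to\infty}\frac{\log m(t)}{\log t}=\lim_{t\to\infty}\frac{\log \E m(t)}{\log t}=\alpha(\beta(\mu)).
\end{equation}
\item There is an absolute constant $c>0$ such that, for all $\beta\in(0,1)$,
\begin{equation}\label{strict}
\frac12+\frac{c\,\beta}{\log(2/\beta)}\leq\alpha(\beta)<1.
\end{equation}
\item $\alpha(1)=1$ and $\lim_{\beta\downarrow0}\alpha(\beta)=\frac12$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{cycle}
Fix an admissible $\mu$ and let $\alpha=\alpha(\beta(\mu))$. As $n\to\infty$,
\begin{equation}
\gamma_n=n^{2\alpha-2+o(1)},\qquad \omega_n=n^{2\alpha+o(1)}.
\end{equation}
\end{theorem}

The intermediate value theorem now gives the following.

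\begin{corollar}
For every $\kappa\in(0,1)$ there is an admissible walk with steps in $\{0,\pm1,\pm2\}$ for which $\gamma_n=n^{-\kappa+o(1)}$ and $\omega_n=n^{2-\kappa+o(1)}$.
\end{corollar}

{\bf Remark.} For every admissible walk the density $1/(n\gamma_n)$ of the deposit tends to zero as a power of $n$. We characterize $\alpha(\beta)$ in terms of skew Brownian flows in \eqref{formula}. We do not compute it in closed form, and we do not prove that it is strictly increasing.

\section{Existence of the exponent - the proof}

Throughout this section $\mu$ ranges over a compact set $\KK$ of admissible laws, all supported in one interval $[-R,R]$. Constants $c,C\in(0,\infty)$ may change from line to line and depend only on $\KK$. This uniformity will give the continuity of $\alpha$. Time intervals for the walk are sets of integers.

By compactness, $1-\hat\mu(\theta)\geq c\theta^2$ on $[-\pi,\pi]$. Hence the difference $(1-\hat\mu(\theta))^{-1}-(\sigma^2(1-\cos\theta))^{-1}$ is bounded, and \eqref{beta} yields
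\begin{equation}\label{kernel}
\bigl|a(x)-|x|/\sigma^2\bigr|\leq C,\qquad \sum_y\mu(y)a(x+y)=a(x)+1_{x=0}.
\end{equation}
We also use the classical fact \cite{Sp} that the expected number of visits to $y$ by the walk started at $x$ and killed at $0$ is
\begin{equation}\label{green}
g(x,y)=a(x)+a(y)-a(x-y).
\end{equation}
Since $g\geq0$, we have $|a(x+1)-a(x)|\leq a(1)$.

\subsection{Chains and fronts}

A {\em chain} is a sequence of times $t_1<\dots<t_j$ with $|X_{t_{i+1}}-X_{t_i}|\leq1$ for all $i$. Write $s\preceq t$ if some chain starts at $s$ and ends at $t$. This is a partial order. Let $W(I)$ be the largest cardinality of a chain in the time interval $I$. It depends only on the increments of the walk in $I$.

By induction, the height of particle $t$ is the largest cardinality of a chain in $(0,t]$ ending at $t$. Therefore $m(t)=W((0,t])$, and
\[
w(t):=\E m(t)
\]
is nondecreasing and subadditive.

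\begin{lem}\label{tails}
There is an absolute constant $p_0>0$ such that, for all integers $T,j\geq1$,
\begin{gather*}
\P\bigl(m(T)\geq3jw(T)\bigr)\leq2^{-j},\qquad \P\bigl(m(T)\geq w(T)/2\bigr)\geq p_0,\\
\P\bigl(m(T)<w(T)/(4j)\bigr)\leq(1-p_0)^j.
\end{gather*}
\end{lem}

{\bf Proof.} For the first bound we follow \cite[(2.4)]{ABP}. Let $b=\lceil2w(T)\rceil\leq3w(T)$ and $s_0=0$, and let $s_i$ be the first $t$ with $W((s_{i-1},t])=b$. The differences $s_i-s_{i-1}$ are i.i.d., and $\P(s_1\leq T)\leq1/2$ by Markov's inequality. If $m(T)\geq jb$, then the first $j$ differences are all at most $T$.

The first bound gives $\E m(T)^2\leq54w(T)^2$, so the second follows from the Paley--Zygmund inequality.

The third is trivial if $T<j$. Otherwise apply the second bound to $j$ disjoint subintervals of length $\lfloor T/j\rfloor$, and note that $w(\lfloor T/j\rfloor)\geq w(T)/(2j)$ by subadditivity. \Cox

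The {\em right front} and the {\em left front} started at time $s$ from the site $x$ are defined by $r_s^{s,x}=l_s^{s,x}=x$ and, for $t>s$,
\begin{equation}
r^{s,x}_t=r^{s,x}_{t-1}+1_{\{X_t=r^{s,x}_{t-1}+1\}},\qquad
l^{s,x}_t=l^{s,x}_{t-1}-1_{\{X_t=l^{s,x}_{t-1}-1\}}.
\end{equation}
When $x=X_s$ we write $r^s$ and $l^s$. Two right fronts never cross, and they stay together once they have met. The same holds for left fronts. By induction on $t$, the set $\{X_v:s\preceq v,\ v\leq t\}$ is the interval $[l^s_t,r^s_t]$. Consequently, for $s\leq t$,
\begin{equation}\label{cone}
s\preceq t\quad\Longleftrightarrow\quad l^s_t\leq X_t\leq r^s_t.
\end{equation}
Note that $s$ together with the jump times of $r^s$ forms a chain.

Let $H_j$ be the time at which $r^0$ reaches $j$, and let $\tau_j$ be the time of the $j$-th return of the walk to $0$.

\begin{lem}\label{move}
For $j,t\geq1$, both $\P(H_j>t)$ and $\P(\tau_j>t)$ are at most $Cj/\sqrt t$. The walk fails to visit $x$ by time $t$ with probability at most $C|x|/\sqrt t$, and
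\[
\P(r^{0,x}_t<x+j)\leq C(|x|+j)/\sqrt t.
\]
The symmetric statements hold for left fronts.
\end{lem}

{\bf Proof.} For $z\in[\frac12,1)$ let
\[
G_z(x)=\sum_{t\geq0}z^t\P(X_t=x)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\cos x\theta}{1-z\hat\mu(\theta)}\,d\theta.
\]
From $z(1-\hat\mu)\leq1-z\hat\mu\leq1-z+\sigma^2\theta^2/2$ we get $G_z(0)-G_z(1)\leq2a(1)$ and $G_z(0)\geq c/\sqrt{1-z}$. Now $\E z^{H_1}=G_z(1)/G_z(0)$, and $H_j$ is a sum of $j$ independent copies of $H_1$. Hence $1-\E z^{H_j}\leq Cj\sqrt{1-z}$. Taking $z=1-1/t$, for $t\geq2$, gives the bound for $H_j$. The same argument applies to $\tau_j$, because $1-\E z^{\tau_1}=1/G_z(0)$.

The hitting time of $x$ is stochastically smaller than $H_{|x|}$. From that time on, $r^{0,x}$ is at least as large as a front freshly started at the position of the walk. So the time which $r^{0,x}$ needs to reach $x+j$ is stochastically smaller than $H_{|x|+j}$. \Cox

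\subsection{Coalescence of fronts}

Put $b(x)=a(x)/a(1)$ and
\begin{equation}\label{u}
u(y)=y+b(y-1)=y+\beta|y|+O(1).
\end{equation}
The increments of $u$ lie in $[0,2]$. Moreover $u(0)=u(1)=1$, and by \eqref{kernel} the function $u$ is harmonic for the walk at every $y\neq1$. For a right front $r$, the process $X_t-r_t$ moves like the walk, except that it is put at $0$ whenever it would land at $1$. Hence
\begin{equation}\label{mart}
u(X_t-r_t)\text{ is a martingale, provided that initially }X-r\neq1.
\end{equation}

\begin{lem}\label{coal}
Let $x<x'$, and let $\nu$ be the total number of times at which the gap $D_t=r_t^{0,x'}-r_t^{0,x}$ changes. Then, for all $j\geq1$,
\[
\P(\nu>j)\leq C(x'-x)/j.
\]
\end{lem}

{\bf Proof.} We may assume $X_0\notin\{x+1,x'+1\}$. Otherwise we wait for one step, which changes $D_0$ and $\nu$ by at most one. Then
\[
Z_t=u(X_t-r_t^{0,x})-u(X_t-r_t^{0,x'})
\]
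is a nonnegative martingale with $Z_0\leq2D_0$.

When the gap changes, the walk is at the front which has just jumped, so the value of $Z$ is known. For $d\geq1$,
\begin{align*}
Z&=u(d+1)-u(0)=d+b(d)&&\text{after a transition }d\to d+1,\\
Z&=u(0)-u(-d)=d+1-b(d+1)&&\text{after a transition }d+1\to d.
\end{align*}
By \eqref{green}, the first value exceeds the second by $g(d,d+1)/a(1)$. This is positive: the walk can go from $d$ to $d+1$ without touching $0$, by using steps which sum to $1$ and making the positive ones first. The ratio of the second value to the first is continuous in $\mu$, and it equals $(1-\beta)/(1+\beta)+O(1/d)$. It is therefore at most some $\vartheta<1$, for all $d\geq1$ and $\mu\in\KK$.

Let $U_d$ be the number of transitions $d\to d+1$. Between two of them there is a transition $d+1\to d$. The maximal inequality for nonnegative martingales, applied at time $0$ and at these intermediate transitions, gives
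\[
\P(U_d\geq i)\leq\frac{2D_0}{d}\,\vartheta^{i-1}\qquad(i\geq1).
\]
Thus $\E U_d^2\leq CD_0/d$, and by Minkowski's inequality $\E(\sum_{d<j}U_d)^2\leq CD_0j$.

We may assume $j\geq2D_0$. We have $\nu\leq D_0+2\sum_dU_d$, and $U_j=0$ implies $U_d=0$ for all $d\geq j$. Therefore
\[
\P(\nu>j)\leq\P(U_j\geq1)+\P\Bigl(\sum_{d<j}U_d>j/4\Bigr)\leq CD_0/j.
\]
\Cox

\subsection{Rerouting chains through blocks}

Fix $T\geq1$ and put $\ell=\lceil\sqrt T\rceil$. The intervals $I_i=((i-1)T,iT]$ are called {\em blocks}. A pair of times $t<t'$ is {\em thick} if there is a block $I\subset(t,t']$ such that $t\preceq v\preceq t'$ for all $v\in I$. If $(t,t')$ is thick, $s\preceq t$ and $t'\preceq s'$, then $(s,s')$ is thick.

We produce thick pairs by a local event which erases memory. It plays, on the diffusive scale, the role of the communicating set in \cite{FFK}. Given an integer $A\geq2$, call a time $s$ a {\em gate} if there is an interval $I\subset(s,s+AT]$ of $2T$ times such that, for all $v\in I$ and all $x$ with $|x-X_s|\leq\ell$,
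\begin{align}
&l_v^{s,x}\leq X_v\leq r_v^{s,x},\label{G1}\\
&l^v_{s+AT}=l^{s,x}_{s+AT},\qquad r^v_{s+AT}=r^{s,x}_{s+AT}.\label{G2}
\end{align}
This event depends only on the steps made during $(s,s+AT]$.

Since $I$ contains a block, \eqref{cone} and the ordering of fronts give the following rule.
\begin{quote}
(G) Let $s$ be a gate, $t\leq s$ and $t'\geq s+AT$. Suppose that $|X_t-X_s|\leq\ell$, and that either $|X_{t'}-X_s|\leq\ell$ or $s\preceq t'$. Then $(t,t')$ is thick.
\end{quote}
Indeed, \eqref{G1} with $x=X_t$ gives $t\preceq v$. Then \eqref{G2}, with $x=X_{t'}$ in the first case and $x=X_s$ in the second, gives $v\preceq t'$.

\begin{lem}\label{gate}
There is an $A$, depending only on $\KK$, such that $\P(0\text{ is a gate})\geq1/2$ for all $T\geq1$.
\end{lem}

{\bf Proof.} We choose large integer constants one after the other. Choose $A_1$ so that, with probability at least $7/8$, the walk stays within $A_1\ell$ of its starting point for $2T$ steps. Let $\zeta$ be the first time at which
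\[
X_\zeta=0,\qquad r^{0,-\ell}_\zeta\geq A_1\ell,\qquad l^{0,\ell}_\zeta\leq-A_1\ell.
\]
The variables $\zeta/T$ are tight, uniformly in $T$ and $\mu$. To see this, note that by Lemma \ref{move} the two conditions on the fronts hold with probability close to one at a large multiple of $T$. The walk is then at expected distance $O(\ell)$ from $0$, and the same lemma bounds the time it needs to return.

Choose $A_2$ with $\P(\zeta+2T\leq A_2T)\geq7/8$, and put $I=(\zeta,\zeta+2T]$. By the strong Markov property and the choice of $A_1$, condition \eqref{G1} holds with probability at least $7/8$.

Choose $A_3$ so that $\max_{t\leq A_2T}|X_t|\leq A_3\ell$ with probability at least $7/8$. On the events considered so far, all fronts occurring in \eqref{G2} lie in $[-A_3\ell,A_3\ell]$ at time $A_2T$. It remains to make the two right fronts started at that time from $\pm A_3\ell$ meet, and likewise the two left fronts.

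By Lemma \ref{coal}, for large $A_4$ the gap between the right fronts changes at most $A_4\ell$ times, with probability at least $31/32$. By Lemma \ref{move}, for large $A$ the lower one makes more than $A_4\ell$ jumps by time $AT$, again with probability at least $31/32$. If both happen, the fronts have met. The left fronts are treated in the same way. The total probability of failure is at most $3/8+4/32=1/2$. \Cox

We fix this $A$. The next lemma is the main step. Its bound does not depend on $T$, although it concerns all chains at once.

\begin{lem}\label{thick}
Let $k\geq2$ and $T\geq1$. With probability at least $1-C/k$, the first and last elements of every chain in $(0,kT]$ which meets at least $C\log^3k$ blocks form a thick pair.
\end{lem}

{\bf Proof.} Put $q=\lceil10\log_2k\rceil$ and $\mathcal Y=\ell\Z\cap[-kq\ell,kq\ell]$. By the maximal form of Hoeffding's inequality, the event
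\begin{equation}\label{E1}
E_1=\bigl\{|X_t-X_{(i-1)T}|\leq q\ell\text{ for all }i\leq k,\ t\in I_i\bigr\}
\end{equation}
fails with probability at most $2ke^{-q^2/(2R^2)}\leq C/k$. On $E_1$, and up to time $kT$, the walk stays in $[-kq\ell,kq\ell]$. It also moves by at most $2(A+1)q\ell$ within any $AT$ steps.

\medskip
{\em Step 1: chains which keep returning to one place.} For $y\in\mathcal Y$ consider the window $J=[y,y+\ell)$. Let $s_1$ be the first visit to $J$, and $s_{i+1}$ the first visit to $J$ at or after $s_i+AT$. By the strong Markov property, the $s_i$ are gates independently, each with probability at least $1/2$. Let $E_2$ be the event that, for every $y\in\mathcal Y$ and every $i\leq k$, one of $s_i,\dots,s_{i+q-1}$ is a gate. Then $\P(E_2^c)\leq|\mathcal Y|k2^{-q}\leq C/k$.

Suppose that $E_2$ holds and that $t<t'\leq kT$ are visits to $J$. Suppose also that, during $[t,t']$, the walk visits $J$ in at least
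\[
K_1=(A+1)(q+1)+1
\]
blocks. The visits to $J$ are covered by the intervals $[s_i,s_i+AT)$, each of which meets at most $A+1$ blocks. So at least $q+2$ of these intervals meet $[t,t']$, and at least $q+1$ consecutive $s_i$ lie in $[t,t']$. Their indices are at most $k$, because $s_i\geq2(i-1)T$. One of the first $q$ of them is a gate, and $(t,t')$ is thick by (G).

\medskip
{\em Step 2: there are few fronts which travel far.} For $y\in\mathcal Y$ let $v_1<v_2<\dots$ be the visits to $y$, and let $e_i$ be the time at which $r^{v_i}$ reaches $y+\ell$. Let $\mathcal E$ be the set of all the times $e_i$ with $v_i\leq kT$, for all $y\in\mathcal Y$. We claim that
\begin{equation}\label{few}
\E|\mathcal E|\leq Ck^2.
\end{equation}
Consider the right fronts started at time $v_i$ from $y-1$ and from $y$. The first jumps to $y$ at time $v_{i+1}$ and afterwards equals $r^{v_{i+1}}$. If their gap changes at most $\ell$ times, they meet below $y+\ell$, and then $e_{i+1}=e_i$. By Lemma \ref{coal}, given the walk up to time $v_i$, the probability that $e_{i+1}\neq e_i$ is at most $C/\ell$.

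The expected number of visits to $y$ up to time $kT$ is at most $C\sqrt{kT}$. So each $y$ contributes at most $1+C\sqrt k$ distinct times on average, which proves \eqref{few}.

\medskip
{\em Step 3: chains which travel far.} Given a time $e$, now put $s_1=e$, and let $s_{i+1}$ be the first jump time of $r^e$ at or after $s_i+AT$. Call $e$ {\em bad} if none of $s_1,\dots,s_q$ is a gate. Given the walk up to time $e$, this has probability at most $2^{-q}$, whereas the event $\{e\in\mathcal E\}$ is determined by the walk up to time $e$. By \eqref{few}, the set $\mathcal E$ contains a bad time with probability at most $Ck^22^{-q}$. Let $E_3$ be the event that it contains none, and that the symmetric statement for left fronts holds. Then $\P(E_3^c)\leq C/k$.

Put $\Delta=2(A+1)q+1$ and $K_2=2+q\Delta$. Suppose that $E_1\cap E_3$ holds, that $t\preceq t'$ with $t'\leq kT$, and that $|X_{t'}-X_t|\geq K_2\ell$. We show that $(t,t')$ is thick. By symmetry assume $X_{t'}>X_t$.

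By \eqref{cone}, the front $r^t$ reaches the site $X_{t'}$ at a time $t''\leq t'$, and clearly $t''\preceq t'$. Take $y\in\mathcal Y\cap[X_t,X_t+\ell)$. From its arrival at $y$ on, $r^t$ is one of the fronts $r^{v_i}$ of Step 2. It therefore reaches $y+\ell$ at a time $e\in\mathcal E$, and from then on it equals $r^e$.

For the times $s_i$ attached to this $e$ we have
\[
s_i\leq t''\quad\text{and}\quad X_{s_i}\leq y+\ell+(i-1)\Delta\ell\qquad(1\leq i\leq q+1).
\]
This is clear for $i=1$. If it holds for some $i\leq q$, then $X_{t''}-X_{s_i}>\Delta\ell$, so $t''>s_i+AT$ by $E_1$. As $t''$ is a jump time, $s_{i+1}\leq t''$. Again by $E_1$, we get $X_{s_{i+1}}\leq X_{s_i}+2(A+1)q\ell+1$, which completes the induction.

Since $e$ is not bad, some $s_i$ with $i\leq q$ is a gate. By (G) the pair $(s_i,s_{i+1})$ is thick. As $t\preceq s_i$ and $s_{i+1}\preceq t''\preceq t'$, so is $(t,t')$.

\medskip
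Finally, on $E_1\cap E_2\cap E_3$ consider a chain which meets at least $(K_2+1)K_1=O(\log^3k)$ blocks. If two of its positions differ by at least $K_2\ell$, Step 3 applies. Otherwise it is confined to $K_2+1$ windows and visits one of them in at least $K_1$ blocks, so Step 1 applies. \Cox

\subsection{Almost multiplicativity of the height}

We introduce three coarse versions of $m(kT)$.
\begin{itemize}
\item $N^+(k,T)$ is the largest number of blocks met by a chain in $(0,kT]$.
\item $N(k,T)$ is the largest size of a subset of $\{T,2T,\dots,kT\}$ which is totally ordered by $\preceq$.
\item $N^-(k,T)$ is the largest size of a family of blocks in $(0,kT]$ such that $v\preceq v'$ whenever $v$ lies in one of them and $v'$ in a later one.
\end{itemize}
Clearly $1\leq N^-\leq N\leq N^+\leq k$.

\begin{lem}\label{mult}
There is an absolute constant $C_0$ such that, for $k\geq2$ and $T\geq1$,
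\begin{equation}\label{sandwich}
\frac{\E N^-(k,T)}{C_0\log k}\leq\frac{w(kT)}{w(T)}\leq C_0\log k\;\E N^+(k,T).
\end{equation}
Moreover,
\begin{equation}\label{almost}
\frac{\E N(k,T)}{C\log^4k}\leq\frac{w(kT)}{w(T)}\leq C\log^4k\;\E N(k,T).
\end{equation}
\end{lem}

{\bf Proof.} For $j=\lceil\log_2k\rceil$ we have
\[
m(kT)\leq3jw(T)N^++\sum_{i\leq k}\bigl(W(I_i)-3jw(T)\bigr)^+.
\]
By Lemma \ref{tails} the sum has mean at most $6k2^{-j}w(T)\leq6w(T)$. This gives the upper bound in \eqref{sandwich}.

For the lower bound take $j=O(\log k)$ with $k(1-p_0)^j\leq1/2$. The expected number of $i\leq k$ with $W(I_i)<w(T)/(4j)$ is then at most $1/2$. Chains lying in the blocks counted by $N^-$ can be joined into one chain. Hence $w(kT)\geq(\E N^--\frac12)w(T)/(4j)$, which suffices since $N^-\geq1$.

On the event of Lemma \ref{thick}, cut a chain realizing $N^+$ into consecutive pieces meeting $K=\lceil C\log^3k\rceil$ blocks each. The endpoints of each piece are thick, so $N^-\geq\lfloor N^+/K\rfloor$, and hence $N^+\leq2KN^-$. Off that event we use $N^+\leq k$. Thus $\E N^+\leq C\log^3k\;\E N^-$, and \eqref{almost} follows from \eqref{sandwich}. \Cox

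\subsection{The skew Brownian limit}

We use the following result of Harrison and Shepp \cite{HS}. Let $B$ be a standard Brownian motion and $|\xi|\leq1$, and let $L(Y)$ denote the symmetric local time of $Y$ at $0$. Then the equation
\begin{equation}\label{HS}
Y_t=Y_0+B_t+\xi L_t(Y)
\end{equation}
has a strong solution, which is pathwise unique. The process $|Y|$ is a reflected Brownian motion, and the excursions of $Y$ from $0$ are independently positive with probability $(1+\xi)/2$.

\begin{lem}\label{limit}
Let $T\to\infty$ along a sequence, and let $\mu\in\KK$ vary with $T$ so that $\beta(\mu)\to\beta$. Fix $z\geq0$, and let $r$ be the right front started at time $0$ from $\lfloor z\sigma\sqrt T\rfloor$. Scale time by $T$ and space by $\sigma\sqrt T$. Then $(X,X-r)$ converges in law to $(B,Y)$, where $Y$ solves \eqref{HS} with $Y_0=-z$ and $\xi=-\beta$.

The symmetric statement holds for left fronts, with $\xi=\beta$. The convergence holds jointly for finitely many fronts started at multiples of $T$, each limit being driven by the increments of the same $B$ after its starting time.
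\end{lem}

{\bf Proof.} A front jumps only to the current position of the walk. Its increment over a time interval is therefore at most one plus the oscillation of the walk there. With Donsker's theorem this gives tightness.

In any subsequential limit $Y=-z+B-\rho$, where $\rho$ is continuous and nondecreasing, starts at $0$, and increases only on $\{Y=0\}$. The process $B$ is a Brownian motion in the filtration of $(B,Y)$. The martingale \eqref{mart} has bounded increments, so after scaling it is bounded in $L^2$ at each fixed time. By \eqref{u}, the process $Y+\beta|Y|$ is thus a martingale in the same filtration.

Tanaka's formula, with $\operatorname{sgn}0=0$, reads
\[
|Y_t|=z+\int_0^t\operatorname{sgn}(Y_s)\,dB_s+L_t(Y).
\]
It follows that $\beta L(Y)-\rho$ is a continuous martingale of finite variation, and so it vanishes. Hence $Y$ solves \eqref{HS} with $\xi=-\beta$. By pathwise uniqueness $Y$ is a fixed measurable function of $B$, which also identifies the joint limits. \Cox

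{\bf Proof of Theorem \ref{line}, part 1, and of the continuity of $\alpha$.} By \eqref{cone}, the variable $N(k,T)$ is determined by the signs of $X_{jT}-r^{iT}_{jT}$ and $X_{jT}-l^{iT}_{jT}$ for $1\leq i<j\leq k$. The scaling limits of these variables are almost surely nonzero. So, in the setting of Lemma \ref{limit},
\begin{equation}\label{Nk}
\E N(k,T)\longrightarrow N_k(\beta),
\end{equation}
where $N_k(\beta)\in[1,k]$ depends only on $k$ and $\beta$.

The function $N_k$ is continuous. Indeed, if $\beta_i\to\beta>0$, choose $T_i\to\infty$ such that $\E N(k,T_i)$, computed for $\mu_{\beta_i}$, is within $1/i$ of $N_k(\beta_i)$. Then apply \eqref{Nk} along this sequence.

Now fix $\mu$ and $k$, and multiply the inequalities \eqref{almost} over $T=1,k,k^2,\dots$. Since $w$ is monotone, every limit point of $\log w(t)/\log t$ lies within
\[
\varepsilon_k=\frac{\log(C\log^4k)}{\log k}
\]
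of $\log N_k(\beta)/\log k$. As $\varepsilon_k\to0$, both limits in
\begin{equation}\label{formula}
\alpha(\beta):=\lim_{k\to\infty}\frac{\log N_k(\beta)}{\log k}=\lim_{t\to\infty}\frac{\log w(t)}{\log t}
\end{equation}
exist, and they agree. Taking $\KK=\{\mu_\beta:\beta_0\leq\beta\leq1\}$ shows that the first convergence is uniform on $[\beta_0,1]$ for every $\beta_0>0$. Hence $\alpha$ is continuous.

The almost sure statement follows from Lemma \ref{tails} with $T=t$ and $j=\lceil\log^2t\rceil$, and the Borel--Cantelli lemma. \Cox

\section{The range of the exponent - the proof}

\subsection{A loss at every scale}

\begin{lem}\label{upper}
If $\beta<1$ then $\alpha(\beta)<1$.
\end{lem}

{\bf Proof.} Fix $\mu$ with skewness $\beta$ and consider three blocks. For $i=1,3$ let $\mathcal A_i$ be the event that $W(I_i)\geq w(T)/2$ and that the positions of the walk during $[(i-1)T,iT]$ have diameter at most $z\sigma\sqrt T$. By Lemma \ref{tails} and Kolmogorov's inequality we can fix $z$ so that $\P(\mathcal A_i)\geq p_0/2$ for all $T$.

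Let $r$ be the right front started at time $T$ from $X_T+\lfloor z\sigma\sqrt T\rfloor$, and let
\[
\mathcal A_2=\{X_{2T}-r_{2T}>z\sigma\sqrt T+1\}.
\]
By Lemma \ref{limit}, $\P(\mathcal A_2)$ tends to $\P(Y_1>z)$. This is positive, because the excursions of $Y$ are positive with probability $(1-\beta)/2>0$. The three events depend on disjoint sets of steps, so they are independent.

On their intersection, all fronts $r^s$ with $s\in I_1$ are at most $r$ from time $T$ on, and the walk stays above $r_{2T}+1$ throughout $I_3$. Thus no chain meets both $I_1$ and $I_3$. Consequently
\[
m(3T)\leq W(I_1)+W(I_2)+W(I_3)-\tfrac12w(T)\,1_{\mathcal A_1\cap\mathcal A_2\cap\mathcal A_3}.
\]
Hence $w(3T)\leq(3-c)w(T)$ for all large $T$, and $\alpha\leq\log(3-c)/\log3<1$. \Cox

\subsection{A gain at every scale}

Staying at the origin gives a chain with $n$ steps from time $0$ to time $\tau_n$. We improve on it by a detour to a site which happens to be visited more often. For a site at distance $\varepsilon n$ the gain is of order $\sqrt\varepsilon\,n$, while getting there and back costs only order $\varepsilon n$.

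\begin{lem}\label{detour}
There is an absolute constant $c_1\in(0,\frac14)$ with the following property. Let $\mu$ be admissible and $\delta=c_1\beta(\mu)$. For every large $n$ there is a site $d\geq1$ such that
\[
V=\#\{v:X_v=d,\ 0\preceq v\preceq\tau_n\}
\]
satisfies $\E\min\{(V-n)^+,n\}\geq4\delta n$.
\end{lem}

{\bf Proof.} Let $\Lambda$ be the number of visits to $d$ before $\tau_n$. A visit $v$ to $d$ satisfies $0\preceq v$ unless $v<H_d$. For $0\leq j<d$, the expected number of visits to $d$ during $[H_j,H_{j+1})$ is $g(-1,d-j-1)\leq2a(1)$. Since $\mu$ is symmetric, the path on $[0,\tau_n]$ has the same law as its time reversal. So the visits which violate $v\preceq\tau_n$ obey the same bound, and
\begin{equation}\label{cost}
\E(\Lambda-V)\leq4d\,a(1).
\end{equation}

By \eqref{green} and symmetry, an excursion from $0$ hits $d$ with probability $1/(2a(d))$. If it does, its number of visits to $d$ is geometric with mean $2a(d)$. Fix $\lambda\geq1$ and take $d=\lfloor\sigma^2n/(2\lambda)\rfloor$, so that $2a(d)/n\to1/\lambda$. Then $\Lambda/n$ converges in law to $S_\lambda/\lambda$, where $S_\lambda$ is the sum of a Poisson$(\lambda)$ number of independent standard exponential variables.

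By the central limit theorem there is an absolute $c_2>0$ such that $\E\min\{(S_\lambda/\lambda-1)^+,1\}\geq c_2/\sqrt\lambda$ for all large $\lambda$. Together with \eqref{cost} this gives
\[
\liminf_{n\to\infty}\frac1n\,\E\min\{(V-n)^+,n\}\geq\frac{c_2}{\sqrt\lambda}-\frac2{\beta\lambda}.
\]
Choose $\sqrt\lambda$ to be a large absolute multiple of $1/\beta$. \Cox

\begin{lem}\label{lower}
The lower bound in \eqref{strict} holds.
\end{lem}

{\bf Proof.} Let $F_j$ be the largest number of steps in a chain from time $0$ to time $\tau_j$. With $\delta$ as above put
\[
\eta=\delta/3,\qquad K=\lceil1/\delta\rceil,\qquad J=\lceil12/\delta^3\rceil,\qquad Q=JK.
\]
We claim that, for all large $j$ and all $f>0$,
\begin{equation}\label{renorm}
\P(F_j\geq f)\geq1-\eta\quad\Longrightarrow\quad\P\bigl(F_{Qj}\geq(1+\delta)Qf\bigr)\geq1-\eta.
\end{equation}

Apply Lemma \ref{detour} with $n=Kj$. A {\em stretch} is a time interval made of $j$ consecutive excursions from one site. It is {\em good} if its endpoints are joined by a chain with at least $f$ steps. Consider the $K$ successive stretches at $0$ starting from time $0$, and the $2K$ successive stretches at $d$ starting from the stopping time $H_d$. By the strong Markov property and the hypothesis in \eqref{renorm}, at most $3K\eta$ of them fail to be good on average.

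A chain from $0$ to $\tau_n$ can pass through all $K$ stretches at $0$. The visits counted by $V$ are the first $V$ visits to $d$ from time $H_d$ on. So a chain can instead pass through at least $\min\{V/j-1,2K\}$ of the stretches at $d$. Taking the route with more stretches, we obtain
\begin{align*}
\E\min\{F_{Kj}/f,2K\}&\geq K+\tfrac1j\,\E\min\{(V-n)^+,n\}-1-3K\eta\\
&\geq(1+2\delta)K.
\end{align*}
Now $F_{Qj}$ is at least the sum of $J$ independent copies of $F_{Kj}$. Chebyshev's inequality for the truncated variables shows that the event on the right of \eqref{renorm} fails with probability at most $4/(J\delta^2)\leq\eta$. This proves the claim.

Start from a large $j_0$, for which $F_{j_0}\geq j_0$ holds surely, and iterate. For $j=j_0Q^i$ we get $\P(F_j\geq(1+\delta)^ij)\geq1-\eta\geq3/4$. By Lemma \ref{move}, $\P(\tau_j\leq Cj^2)\geq3/4$ for a suitable integer $C$. Hence $w(Cj^2)\geq\frac12(1+\delta)^ij$, and so
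\[
2\alpha(\beta)\geq1+\frac{\log(1+\delta)}{\log Q}.
\]
It remains to recall that $\delta=c_1\beta$ and that $Q$ is at most an absolute multiple of $\beta^{-4}$. \Cox

\subsection{Monotonicity and the endpoints}

\begin{lem}\label{mono}
The function $\alpha$ is nondecreasing.
\end{lem}

{\bf Proof.} Let $\mu$ have skewness $\beta$. The admissible laws
\[
\mu'=(1-\varepsilon)\mu^{*j}+\varepsilon\mu^{*(j+1)},\qquad j\geq1,\ 0\leq\varepsilon\leq1,
\]
form a path starting at $\mu$, along which the skewness varies continuously. The skewness tends to $0$ along this path, because the variance diverges while $a(1)\geq1/2$ for every admissible law. So each $\beta'<\beta$ is the skewness of some $\mu'$.

The $\mu'$-walk is obtained by observing the $\mu$-walk at times with independent spacings in $\{j,j+1\}$. Its chains are chains of the $\mu$-walk. Its expected height at time $t$ is therefore at most $w((j+1)t)$, and $\alpha(\beta')\leq\alpha(\beta)$ by \eqref{formula}. \Cox

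\begin{lem}\label{ends}
We have $\alpha(1)=1$ and $\lim_{\beta\downarrow0}\alpha(\beta)=1/2$.
\end{lem}

{\bf Proof.} For a nearest neighbor walk $m(t)=t$, so $\alpha(1)=1$.

For the limit we use the laws $\mu_\beta$, whose steps are bounded by $2$ and have variance $1/2$. All constants in this proof are absolute. Fix $k\geq2$ and let $\beta\leq k^{-3}$. Let $\ell$, $q$, $\mathcal Y$ and $E_1$ be as in the proof of Lemma \ref{thick}, so that $\P(E_1^c)\leq C/k$.

Suppose that $E_1$ holds and that the positions of some chain in $(0,kT]$ have diameter at least $2\ell$. Then the chain passes from some $y\in\mathcal Y$ to $y+\ell$ or to $y-\ell$. So one of the two fronts started at the first visit to $y$ advances by $\ell$ within $kT$ steps. By Lemma \ref{limit}, $r^0_{kT}/(\sigma\sqrt T)$ converges in law to $\beta L_k(Y)$, and $\E L_k(Y)=\E|B_k|\leq\sqrt k$. As $T\to\infty$, the probability of the event under consideration therefore has upper limit at most $2|\mathcal Y|\beta\sqrt k\leq C/k$.

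If $E_1$ holds and there is no such chain, then $N^+(k,T)\leq\max_{y\in\mathcal Y}V_y$, where
\[
V_y=\#\{0\leq i<k:|X_{iT}-y|\leq(q+3)\ell\}.
\]
By the Berry--Esseen theorem, $\E V_y\leq Cq\sqrt k$ from any starting point of the walk. Markov's inequality and the strong Markov property then give $\P(V_y\geq q\lceil2Cq\sqrt k\rceil)\leq2^{-q}$. Summing over $y$, and using $N^+\leq k$ on the exceptional events, we find
\[
\limsup_{T\to\infty}\E N^+(k,T)\leq C\sqrt k\log^2k.
\]
The constant in \eqref{sandwich} is absolute, so
\[
\alpha(\beta)\leq\frac12+\frac{\log(C\log^3k)}{\log k}\qquad\text{for all }\beta\leq k^{-3}.
\]
Let $k\to\infty$ and use Lemma \ref{lower}. \Cox

Lemmas \ref{upper}, \ref{lower}, \ref{mono} and \ref{ends} complete the proof of Theorem \ref{line}.

\section{Extension to the cycle}

We finally transfer the result to the finite substrate, on which the relevant time scale is $n^2$.

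\medskip
{\bf Proof of Theorem \ref{cycle}.} Define $W_n(I)$ like $W(I)$, but with distances measured on the cycle, and put $w_n(t)=\E W_n((0,t])$. Then $W(I)\leq W_n(I)$. For any initial configuration and $s<t$,
\begin{equation}\label{growth}
\min h(s)+W((s,t])\leq\max h(t)\leq\max h(s)+W_n((s,t]).
\end{equation}
The function $w_n$ is subadditive, and $\gamma_n=\inf_tw_n(t)/t$.

We use two times. The first is $S=\lfloor n^2/\log^2n\rfloor$. Except with probability $Ce^{-c\log^2n}$, the positions of the walk on $\Z$ during $(0,S]$ have diameter at most $n-2$. In that case $W_n((0,S])=W((0,S])$, and some vertex of the cycle is not visited. Therefore
\begin{equation}\label{short}
w_n(S)=w(S)+o(1)=n^{2\alpha+o(1)}.
\end{equation}

The second is $T=A'n^2$, where $A'$ is a large integer constant. Call the block $I_i$ {\em sweeping} if $r^{(i-1)T}$ advances by at least $2n$ during $I_i$. By Lemma \ref{move} we can choose $A'$ so that blocks are sweeping, independently, with probability at least $1/2$. A sweeping block contains a chain which goes twice around the cycle. This chain first passes a vertex where the initial maximum is attained, and afterwards passes every vertex. Hence
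\begin{equation}\label{sweep}
\min h(iT)\geq\max h((i-1)T)\qquad\text{if $I_i$ is sweeping.}
\end{equation}
By Theorem \ref{line}, \eqref{short} and subadditivity, both $w(T)$ and $w_n(T)$ equal $n^{2\alpha+o(1)}$.

\medskip
{\em The speed.} By \eqref{growth} and \eqref{sweep}, the maximum increases during $I_{2i-1}\cup I_{2i}$ by at least $W(I_{2i})$ whenever $I_{2i-1}$ is sweeping. The two blocks are independent, so
\[
\frac{w(T)}{4T}\leq\gamma_n\leq\frac{w_n(S)}S.
\]
Both sides are $n^{2\alpha-2+o(1)}$.

\medskip
{\em The width.} Take a stationary version of the process, indexed by all integer times, and write $\Omega(t)=\max h(t)-\min h(t)$. Go back from time $0$, block by block, up to and including the first sweeping block. By \eqref{growth} and \eqref{sweep}, $\Omega(0)$ is at most the sum of $W_n$ over these blocks. Wald's identity gives $\omega_n\leq2w_n(T)$.

Conversely, if some vertex is not visited during $(0,S]$, then $\min h(S)\leq\max h(0)$. In that case \eqref{growth} gives
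\[
\Omega(0)+\Omega(S)\geq\max h(S)-\min h(0)\geq W((0,S]).
\]
Taking expectations, $2\omega_n\geq w(S)-o(1)$. Hence $\omega_n=n^{2\alpha+o(1)}$. \Cox

\end{document}
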